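\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prb}[thm]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\noise}{\mathsf{noise}}

\begin{document}

\title{Learning the optimal filter under non-Gaussian noise\\ by polynomial autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
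\maketitle

\begin{abstract}
When a linear dynamical system with hidden state is driven by non-Gaussian noise, the optimal predictor of its output is in general nonlinear, and the Kalman filter can be far worse. We show that the optimal predictor can be learned from a single rollout, without knowing the system or the noise distribution, when the noise is log-concave with condition number $\ka$. Least squares on the monomials of degree $O(\ka/\ep)$ in the recent inputs and outputs comes within a factor $1+\ep$ of the Bayes risk. For fixed $\ka/\ep$, the time and sample complexity are polynomial in all dimensions. The system may be marginally stable and run in closed loop. The exponent is optimal: in high dimension $d$, the minimax rollout length is $d^{\Theta(\ka/\ep)}$. The main tool is a dimension-free approximation theorem, which says that polynomials approximate Lipschitz functions under every strongly log-concave measure at the same rate as under the Gaussian.
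\end{abstract}

\section{Introduction}

For a linear dynamical system (LDS) with Gaussian noise, the conditional expectation of the next output is a linear function of the past, computed by the Kalman filter \cite{Kal60}. This linearity makes an unknown system tractable to predict. One can regress each output on the recent inputs and outputs, and never identify the system.

For other noise distributions the Kalman filter is only the best \emph{linear} predictor. The conditional expectation is typically nonlinear and depends on the entire noise distribution \cite{Ros00}. Learning it through the model requires fitting the system matrices together with a high-dimensional density that is never sampled directly. Learning it without the model looks like nonparametric regression on a long window, whose cost is exponential in the window length.

We show that this exponential cost can be avoided for a nonparametric class of log-concave noise distributions. The optimal filter is close to an autoregressive filter that is a polynomial of bounded degree, and the degree does not depend on any dimension.

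\subsection{Background}

Consider the system
\begin{align}
h(t)&=Ah(t-1)+Bx(t-1)+S_\xi\,\xi(t),\label{e:lds1}\\
y(t)&=Ch(t)+S_\eta\,\eta(t),\label{e:lds2}
\end{align}
with inputs $x(t)\in\R^m$, hidden states $h(t)\in\R^d$, outputs $y(t)\in\R^n$, and i.i.d.\ mean-zero noise vectors $w(t)=(\xi(t),\eta(t))$. Only the inputs and outputs are observed.

Lee and Zhang \cite{LZ20} gave finite-sample guarantees for learning the Kalman filter of such a system as an autoregressive model. They closed by raising the problem of noise models for which the Kalman filter is not optimal. This is the question we study: \emph{can the optimal filter itself, and not just its best linear approximation, be learned efficiently?}

\subsection{Our results}

Suppose that the noise has a density $e^{-V}$ with $I\preceq\nabla^2V\preceq\ka I$. The function $V$ is otherwise arbitrary and unknown, so the coordinates of the noise may be dependent. The Gaussian is the case $\ka=1$. For stable systems we also allow nonsmooth process noise, such as the uniform distribution on a convex body. In that case $\ka$ is a signal-to-noise ratio.

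Our main result (Theorem~\ref{t:main} and Corollary~\ref{c:main}) is that polynomial autoregression of degree $O(\ka/\ep)$ attains $1+\ep$ times the error of the Bayes predictor, which knows the system and the noise distribution and uses the whole past. The cost of learning is polynomial in $d,m,n$ for fixed $\ka/\ep$, and polylogarithmic in the horizon. We assume no observability, controllability, excitation, or stability margin for the filter. By comparison, every linear filter can lose a factor $\Omega(\ka)$ (Appendix~\ref{a:linear}).

The dependence on $\ka/\ep$ is necessary (Theorem~\ref{t:lower}). Every learner needs a rollout of length $d^{\Omega(\ka/\ep)}$, which matches the upper bound up to the constant in the exponent. Even when the noise distribution is known, a running time polynomial in $1/\ep$ or in $\ka$ would break a standard lattice assumption.

The proof rests on an inequality of independent interest (Theorem~\ref{t:approx}). For every $1$-strongly log-concave measure $\mu$, in any dimension,
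\[
\min_{\deg p\le D}\int(f-p)^2\,d\mu\le\frac{O(1)}{D}\int\|\nabla f\|^2\,d\mu .
\]

\subsection{Related work}

\paragraph{Learning linear filters.}
Following \cite{LZ20}, linear autoregression was shown to have small regret for marginally stable systems \cite{TP20,GLSZZ20}. Spectral filtering and preconditioning address long memory \cite{HSZ17,MH26}, and there are finite-sample guarantees for identification \cite{Lee22,BLMY23}. Several works allow heavy-tailed or adversarial noise, including the recent \cite{YS26,PZ26}. In all of these the target is a linear predictor or the linear dynamics. To our knowledge, no earlier result competes with the Bayes predictor for a nonparametric class of noise distributions at a cost polynomial in the dimensions.

\paragraph{Nonlinear filters.}
Polynomial filters for a \emph{known} non-Gaussian system are classical \cite{CGR96}; our theorem bounds the degree needed for near-optimal prediction. Particle filters also need the model, and can require exponentially many particles \cite{BBL08}. Universal predictors for stationary processes are consistent but come without rates \cite{GL02}. The guarantees of \cite{SVBB16} are relative to a given hypothesis class. Dogariu, Brahmbhatt and Hazan \cite{DBH25} treat nonlinear dynamics with a predictor that is linear in past observations. Our use of mutual information to shorten the window is taken from \cite{SKLV18}.

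\paragraph{Polynomial approximation.}
For the Gaussian, the inequality above follows from the Hermite expansion, and for product measures one can tensorize. The law of a window of outputs has no product structure. Bizeul and Klartag \cite{BK25} study regression of Lipschitz functions under log-concave measures, and obtain minimax bounds when the approximation rate matches the Gaussian one. Theorem~\ref{t:approx} establishes that rate for all strongly log-concave measures. Milman \cite{Mil18} compares the spectrum of such a measure with that of the Gaussian. This gives approximating subspaces of the right dimension, but they depend on the measure, which our learner does not know.

Our proof builds on the monotonicity of Rayleigh quotients under Gaussian convolution, due to Klartag and Putterman \cite{KP23}. We keep the curvature term in their computation and compare the quotient with an order of vanishing at infinite time, as in frequency-function proofs of unique continuation \cite{Poo96}.

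\section{Problem setting and preliminaries}

We state the problem in Section~\ref{s:prob}, relate it to linear autoregression in Section~\ref{s:arma}, and collect facts about log-concavity in Section~\ref{s:lc}. Throughout, $G$ is a standard Gaussian vector independent of everything else, $y(s:t)$ is the concatenation of $y(s),\dots,y(t)$, and $O(\cdot)$ hides universal constants. We write $\cP_D$ for the polynomials of degree at most $D$, and $\mmse(Z\mid Y)=\E\Var(Z\mid Y)$.

\subsection{Problem statement}\label{s:prob}

The system \eqref{e:lds1}--\eqref{e:lds2} starts at $h(0)=0$. The matrix $A$ has spectral radius $\rho(A)\le1$, and $S_\eta$ is invertible. Let $\cF_t$ be generated by $y(1:t)$ and a random seed independent of the noise. The input $x(t)$ may be any $\cF_t$-measurable vector, so feedback is allowed. Let $\Gamma\ge2$ bound the norms of $A,B,C,S_\xi,S_\eta,S_\eta^{-1}$ and of every $x(t)$.

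\begin{df}
A random vector $W$ with density $e^{-V}$ is \emph{$\alpha$-strongly log-concave} if $V(u)-\frac\alpha2\|u\|^2$ is convex, and \emph{log-concave} if this holds with $\alpha=0$. It is \emph{$\ka$-smooth} if $\frac\ka2\|u\|^2-V(u)$ is finite and convex. It is \emph{confined} if it is log-concave and $W+G$ is $\frac12$-strongly log-concave.
\end{df}

Confinement is a light-tail condition, normalized to unit scale. Other scales are absorbed into $S_\xi$ and $S_\eta$. It holds for every $1$-strongly log-concave vector, for every log-concave vector supported in a ball of radius $1/\sqrt2$, and for independent concatenations of these (Section~\ref{s:lc}).

\begin{asm}\label{a:noise}
The noise $w(t)$ is confined, and one of the following holds with $\ka\ge1$.
\begin{enumerate}
\item[(a)] $w(t)$ is $\ka$-smooth.
\item[(b)] $\xi(t)$ and $\eta(t)$ are independent, $\eta(t)$ is $\ka_0$-smooth, $\rho(A)<1$, and
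\[
\ka\ge\ka_0\Big(1+\max_{|z|=1}\|S_\eta^{-1}C(zI-A)^{-1}S_\xi\|^2\Big).
\]
\end{enumerate}
\end{asm}

\begin{prb}\label{p:main}
The learner knows upper bounds on $d,\ka,\Gamma$, but not the matrices or the law of $w(t)$. It observes one rollout, and at each time $t$ it predicts $\hat y(t)$ from the earlier inputs and outputs. Let
\[
\OPT_t=\E\big\|y(t)-\E[y(t)\mid\cF_{t-1}]\big\|^2
\]
be the error of the optimal filter. The goal is to achieve, for $T$ as small as possible,
\begin{equation}\label{e:goal}
\E\sum_{t=1}^T\|y(t)-\hat y(t)\|^2\le(1+\ep)\sum_{t=1}^T\OPT_t .
\end{equation}
\end{prb}

\subsection{Connection to linear autoregression}\label{s:arma}

Write $y=g_x*x+g_w*w$, where all signals vanish before the system starts. The impulse responses are $g_x(0)=0$, $g_x(j)=CA^{j-1}B$ for $j\ge1$, and $g_w(j)=(CA^jS_\xi,\ \mathbf 1_{j=0}S_\eta)$ for $j\ge 0$.

As in \cite{TP20}, we filter by the characteristic polynomial. Define $a$ by $\sum_ja(j)z^j=\det(I-zA)$, so that $a(0)=1$ and $\|a\|_1\le2^d$. Here $\|g\|_1=\sum_j\|g(j)\|$. The matrix $\det(I-zA)(I-zA)^{-1}$ is a polynomial of degree less than $d$. Hence $b_x=a*g_x$ and $b_w=a*g_w$ are supported on $\{0,\dots,d\}$, and $\|b_x\|_1,\|b_w\|_1\le\Gamma^{O(d)}$. The sequence
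\begin{equation}\label{e:v}
v(t):=(a*y)(t)-(b_x*x)(t)=\sum_{j=0}^{\min(d,t-1)}b_w(j)w(t-j)
\end{equation}
depends only on the noise.

The difference $y(t)-v(t)$ is a linear function of the previous $d$ inputs and outputs. By induction, $\cF_t$ is generated by $v(1:t)$ and the seed. Therefore, for every choice of inputs,
\begin{equation}\label{e:opt}
\OPT_t=\sum_{i=1}^ne_{t,i},\qquad e_{t,i}:=\mmse\big(v_i(t)\mid v(1:t-1)\big).
\end{equation}
Moreover $e_{t+1,i}\ge e_{t,i}$, because revealing $w(1)$ turns the problem at time $t+1$ into the problem at time $t$. For Gaussian noise the best predictor in \eqref{e:opt} is linear, and one recovers the Kalman filter.

\subsection{Preliminaries on log-concavity}\label{s:lc}

We use the following standard facts \cite{BL76,SW14,BGL14,Bob99}.
\begin{enumerate}
\item[(F1)] For $\alpha\ge0$, $\alpha$-strong log-concavity is preserved by orthogonal projections and independent concatenations. If $W$ has this property, then $W+\sqrt t\,G$ is $\frac{\alpha}{1+\alpha t}$-strongly log-concave.
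\item[(F2)] If $W$ is $\alpha$-strongly log-concave with $\alpha>0$, then $\Var f(W)\le\alpha^{-1}\E\|\nabla f(W)\|^2$ for locally Lipschitz $f$. Unit linear functionals of $W$ are subgaussian with variance proxy $1/\alpha$.
\item[(F3)] Every log-concave density decays exponentially and satisfies the Poincar\'e inequality in (F2) with some finite constant in place of $\alpha^{-1}$.
\end{enumerate}
By (F1), $1$-strongly log-concave vectors are confined. The negative log-density of $W+G$ has Hessian $I-\Cov(W\mid W+G)$, which gives the example of bounded support. Applying (F2) to $W+G$ shows that a centered confined $W$ has $\Cov W\preceq I$, and that its unit linear functionals are subgaussian with variance proxy $1$.

A $\ka$-smooth density $\pi$ satisfies the midpoint inequality
\begin{equation}\label{e:mid}
\sqrt{\pi(u+\delta)\pi(u-\delta)}\ge e^{-\ka\|\delta\|^2/2}\,\pi(u).
\end{equation}

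\begin{lem}\label{l:closure}
\begin{enumerate}
\item[(i)] Confinement and $\ka$-smoothness are each preserved by independent concatenation, and by multiplication by a matrix with orthonormal rows.
\item[(ii)] If $W$ is $\ka$-smooth, $J$ is invertible, and $W'$ is independent of $W$, then $JW+W'$ is $\ka\|J^{-1}\|^2$-smooth.
\item[(iii)] If $W$ is $\ka$-smooth, the conditional density of any $q$ coordinates given the others is at most $(\ka/2\pi)^{q/2}$. For $q=1$, the conditional variance is at least $1/(2\ka)$.
\end{enumerate}
\end{lem}
\begin{proof}
The claims about confinement follow from (F1). Smoothness says that $\pi(u)e^{\ka\|u\|^2/2}$ is log-convex. This is preserved by products, rotations, translations and restriction to slices. By H\"older's inequality it is also preserved by mixtures. A marginal is a mixture of slices and a convolution is a mixture of translates. Together with a linear change of variables, this proves (i) and (ii).

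For (iii), integrate \eqref{e:mid} for the conditional density over $\delta\in\R^q$. By Cauchy--Schwarz, the left side integrates to at most $1$. Finally, a density on $\R$ bounded by $M$ has variance at least $1/(12M^2)$.
\end{proof}

\section{Algorithm and main theorem}

Algorithm~\ref{alg} is online ridge regression on monomials. The outputs of a marginally stable system can grow with time, so one prediction in an unexplored direction of feature space could be very costly. The algorithm recognizes such rounds in advance by their leverage, and abstains. Corollary~\ref{c:main} fills in these rounds with a cruder predictor.

\begin{algorithm}[h]
\caption{Polynomial autoregression}\label{alg}
\begin{algorithmic}[1]
\STATE INPUT: window $r$, degree $D$, accuracy $\ep$. Set $N=r(m+n)$ and $\lambda=e^{-N^4}$.
\STATE Abstain in rounds $1,\dots,r$.
\FOR{$t=r+1,r+2,\dots$}
\STATE Let $\phi_t$ list the monomials of degree at most $D$ in $u(t)=(x(t-r:t-1),\,y(t-r:t-1))\in\R^N$.
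\STATE Let $Q_t=\lambda I+\sum_{r<s<t}\phi_s\phi_s^\top$ and $\Theta_t=\big(\sum_{r<s<t}y(s)\phi_s^\top\big)Q_t^{-1}$.
\STATE If $\phi_t^\top Q_t^{-1}\phi_t\le\ep/4$, predict $\hat y(t)=\Theta_t\phi_t$. Otherwise abstain.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Learning the optimal filter]\label{t:main}
There is a universal constant $c_1$ with the following property. In the setting of Problem~\ref{p:main}, under Assumption~\ref{a:noise}, let $0<\ep\le1$ and run Algorithm~\ref{alg} with
\begin{equation}\label{e:params}
D=\Big\lceil\frac{c_1\ka}{\ep}\Big\rceil,\qquad
r=\Big\lceil c_1d^2n\Big(\frac\ka\ep\Big)^2\ln\frac{2dn\ka\Gamma}{\ep}\Big\rceil .
\end{equation}
Each round takes $N^{O(D)}$ arithmetic operations. For every $T\ge2$, the set $\cS\subseteq\{1,\dots,T\}$ of rounds in which the algorithm abstains satisfies $(\E|\cS|^2)^{1/2}\le N^{O(D)}\ln T$, and
\[
\E\sum_{t\le T,\ t\notin\cS}\|y(t)-\hat y(t)\|^2\le(1+\ep)\sum_{t=1}^T\OPT_t .
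\]
\end{thm}

Under Assumption~\ref{a:noise}(a), the system matrices enter these bounds only through their dimensions and $\ln\Gamma$.

To predict in every round, let $\Lambda$ be a number such that some scalar filter $\alpha$, supported on $\{0,\dots,d\}$ with $\alpha(0)=1$, satisfies
\[
\|\alpha\|_1,\ \|\alpha*g_x\|_1,\ \|\alpha*g_w\|_1\le\Lambda .
\]
For a stable system we can take $\alpha$ to be the unit impulse, and $\Lambda$ is then a bound on the gain. An integrator is handled by differencing. For any system, $\alpha=a$ gives $\Lambda=\Gamma^{O(d)}$.

\begin{cor}[Predicting in every round]\label{c:main}
Given $\Lambda$, the rounds in $\cS$ can be filled in, by solving one linear program each, so that
\[
\E\sum_{t=1}^T\big\|\hat y(t)-\E[y(t)\mid\cF_{t-1}]\big\|^2\le\ep\sum_{t=1}^T\OPT_t+N^{O(D)}\Lambda^4\Gamma^2\ln^2T .
\]
\end{cor}

The left side equals the learner's total error minus $\sum_t\OPT_t$. We will see that $\OPT_t\ge1/(2\ka\Gamma^2)$. So, after halving $\ep$, the goal \eqref{e:goal} is met for all $T\ge N^{O(\ka/\ep)}(\Lambda\Gamma)^{O(1)}$.

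Theorem~\ref{t:main} follows from a structural statement: one polynomial filter is near-optimal at all late times and for all inputs.

\begin{thm}[The optimal filter is nearly a polynomial]\label{t:struct}
Under the hypotheses of Theorem~\ref{t:main}, there is a polynomial map $p:\R^N\to\R^n$ of degree at most $D$, with coefficients bounded by $e^{O(N^3)}$, such that for all $t>r$ the residual $y(t)-p(u(t))$ does not depend on the inputs, and
\[
\E\|y(t)-p(u(t))\|^2\le(1+\ep/4)\,\OPT_t .
\]
\end{thm}

The bound on the degree comes from the next theorem.

\begin{thm}[Dimension-free polynomial approximation]\label{t:approx}
There is a universal constant $c_2$ such that the following holds for every confined random vector $X$, in any dimension. If $f$ is locally Lipschitz, $\E f(X)^2<\infty$ and $D\ge3$, then
\[
\min_{p\in\cP_D}\E\big(f(X)-p(X)\big)^2\le\frac{c_2}{D}\,\E\|\nabla f(X)\|^2 .
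\]
\end{thm}

For the lower bounds, call a system \emph{simple of size $d$} if it has no inputs, hidden and output dimensions at most $d$, $A^2=0$, independent Gaussian observation noise, and $\Gamma,\Lambda\le d^2$.

\begin{thm}[Lower bounds]\label{t:lower}
There are universal constants $\ka_*,\ep_*,c_3>0$ such that the following hold for simple systems of size $d$ satisfying Assumption~\ref{a:noise}(a).
\begin{enumerate}
\item Let $\ka\ge\ka_*$, $\ep\le\ep_*$, $d\ge(\ka/\ep)^8$, and $2\le T\le d^{c_3\ka/\ep}$. Every learner violates \eqref{e:goal} on some such system.
\item Suppose that no quantum polynomial-time algorithm solves the worst-case shortest vector problem $\mathrm{GapSVP}$ within polynomial factors. Then no learner achieves \eqref{e:goal}, at a horizon $T\ge2$ of its choice, in total time $\mathrm{poly}(d,1/\ep)$ for $\ka=\ka_*$, or in total time $\mathrm{poly}(d,\ka)$ for $\ep=\ep_*$. This holds even if the noise distribution and all matrices other than $C$ are known.
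\end{enumerate}
\end{thm}

In the range of part 1, the minimax rollout length is therefore $d^{\Theta(\ka/\ep)}$.

\section{Proof sketch}

The upper bound has four steps, carried out in Section~\ref{s:proof}. The lower bounds are proved in Section~\ref{s:lower}.

\paragraph{Step 1 (Approximation):}
Let $g$ be orthogonal to $\cP_D$, and let $\Phi(t)$ be the squared norm of $\E[g(X)\mid X+\sqrt t\,G]$. As $t\to\infty$, $\Phi(t)$ is at most a constant times $t^{-(D+1)}$, where the constant may depend on the dimension. Strong log-concavity makes $\ln\Phi$ a convex function of $\ln(1+t)$. The slope at infinity then bounds the slope at earlier times, and the constant drops out. Hence noise of variance $O(1/D)$ erases most of $g$. The same noise barely changes a function with small gradient, so such a function is almost orthogonal to $g$.

\paragraph{Step 2 (Regularity):}
Suppose that the past and the next output are jointly smooth and log-concave. Then the conditional law of the output is a Lipschitz function of the past in Hellinger distance. It follows that the squared gradient of the conditional mean is at most $\ka$ times the conditional variance. With Step 1, this gives an approximation error \emph{relative} to the Bayes risk.

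\paragraph{Step 3 (Truncation):}
After whitening, any window of $v$ is confined and $\ka$-smooth, however ill-conditioned the system is. The noise preceding the window affects only $dn$ of its coordinates. Smoothness then bounds the information that this noise carries about the window by a quantity logarithmic in the window length. So a short window predicts almost as well as the whole past.

\paragraph{Step 4 (Regression):}
On rounds of small leverage, ridge regression competes with every fixed polynomial. This holds for each realization of the data, so no mixing is needed. A determinant bound shows that few rounds have large leverage.

\section{Proof}\label{s:proof}

\subsection{Approximation}

Let $X\in\R^q$ be confined, with law $\mu$. Let $X_t=X+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion. For $g\in L^2(\mu)$, write $g_t=\E[g(X)\mid X_t]$.

\begin{lem}\label{l:decay}
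If $g$ is orthogonal to $\cP_D$ in $L^2(\mu)$, then for all $t\ge0$,
\[
\E g_t^2\le(1+t/2)^{-(D+1)}\,\E g(X)^2 .
\]
If $X$ is $1$-strongly log-concave, then $1+t/2$ can be replaced by $1+t$.
\end{lem}

The second bound is an equality when $X$ is standard Gaussian and $g$ is a Hermite polynomial of degree $D+1$.

\begin{proof}
Since $\mu$ has an exponential moment, polynomials are dense in $L^2(\mu)$. We may therefore assume that $g$ is a nonzero polynomial orthogonal to $\cP_D$. Put $\Phi(t)=\E g_t^2$. Gaussian convolution is injective on finite signed measures, so $\Phi(t)>0$.

\emph{Behavior at infinity.}
Let $\chi$ be bounded and measurable, and let $F(x)=\E\chi(x+\sqrt t\,G)$. Bessel's inequality for the Hermite expansion of $\chi(x+\sqrt t\,\cdot)$ gives
\[
\frac{t^j}{j!}\|\nabla^jF(x)\|^2\le\E\chi(x+\sqrt t\,G)^2,
\]
where the norm of a derivative tensor is its Hilbert--Schmidt norm. Choose $p\in\cP_D$ with $\E\nabla^j(F-p)(X)=0$ for $0\le j\le D$, by fixing its homogeneous parts from the top degree down. Let $c_\mu$ be the Poincar\'e constant from (F3). Applying the Poincar\'e inequality $D+1$ times,
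\[
\E(F-p)(X)^2\le c_\mu^{D+1}\,\E\|\nabla^{D+1}F(X)\|^2\le(D+1)!\,(c_\mu/t)^{D+1}\,\E\chi(X_t)^2 .
\]
Now $\E[g_t\,\chi(X_t)]=\E[g(X)(F-p)(X)]$. Using Cauchy--Schwarz and taking the supremum over $\chi$, we get
\begin{equation}\label{e:infty}
\sup_{t>0}\ t^{D+1}\Phi(t)<\infty .
\end{equation}

\emph{Monotonicity.}
This computation follows \cite{KP23}. Let $\pi_t=e^{-V_t}$ be the density of $X_t$, and write $g_t=U_t(X_t)$. Both $\pi_t$ and $U_t\pi_t$ solve the heat equation $\partial_t=\frac12\Delta$. Hence
\[
\partial_tU_t=\Box U_t,\qquad \Box:=\tfrac12\Delta-\nabla V_t\cdot\nabla .
\]

We first justify the calculus. By Jensen's inequality,
\[
\E\big[e^{\|X-y\|^2/2t}\mid X_t=y\big]=\big(\E e^{-\|X-y\|^2/2t}\big)^{-1}\le e^{\E\|X-y\|^2/2t}.
\]
So all conditional moments of $X$ grow at most polynomially in $y$, locally uniformly in $t>0$. The derivatives of $U_t$ and $V_t$ are polynomials in these moments, $y$ and $1/t$. Since $\pi_t$ decays exponentially, we may differentiate under the integral and integrate by parts.

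Let $\mathcal L=\Delta-\nabla V_t\cdot\nabla$. Since $\int\mathcal L\varphi\,\pi_t=0$ and $\frac12\Delta=\mathcal L-\Box$, we have
\[
\frac{d}{dt}\int\varphi_t\,\pi_t=\int(\partial_t-\Box)\varphi_t\,\pi_t .
\]
Direct differentiation gives
\[
(\partial_t-\Box)U_t^2=-\|\nabla U_t\|^2,\qquad
(\partial_t-\Box)\|\nabla U_t\|^2=-\|\nabla^2U_t\|^2-2\nabla U_t^\top\nabla^2V_t\nabla U_t .
\]
Put $\cE(t)=\int\|\nabla U_t\|^2\pi_t$, so that $\Phi'=-\cE$. Bochner's identity states that
\[
\int(\mathcal LU_t)^2\pi_t=\int\big(\|\nabla^2U_t\|^2+\nabla U_t^\top\nabla^2V_t\nabla U_t\big)\pi_t .
\]
Also $\cE=-\int U_t\,\mathcal LU_t\,\pi_t$, so $\cE^2\le\Phi\int(\mathcal LU_t)^2\pi_t$. If $\nabla^2V_t\succeq\alpha_tI$, then
\[
\cE'=-\int(\mathcal LU_t)^2\pi_t-\int\nabla U_t^\top\nabla^2V_t\nabla U_t\,\pi_t\le-\frac{\cE^2}{\Phi}-\alpha_t\cE .
\]
Thus $R=\cE/\Phi=-(\ln\Phi)'$ satisfies $R'\le-\alpha_tR$. By confinement and (F1), we can take $\alpha_t=0$ for $t<1$ and $\alpha_t=1/(1+t)$ for $t\ge1$. Therefore $R$ is nonincreasing on $(0,\infty)$, and $(1+t)R(t)$ is nonincreasing on $[1,\infty)$.

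\emph{Comparison.}
Fix $s\ge1$ and let $\gamma=(1+s)R(s)$. For $t\ge s$ we have $R(t)\le\gamma/(1+t)$, and hence
\[
\Phi(t)\ge\Phi(s)\Big(\frac{1+s}{1+t}\Big)^\gamma .
\]
By \eqref{e:infty}, this forces $\gamma\ge D+1$. For $s<1$ we get $R(s)\ge R(1)\ge(D+1)/2$. So $R(s)\ge(D+1)/(2+s)$ for every $s>0$. Integrating, and using $\Phi(0+)\le\E g(X)^2$, proves the first claim.

If $X$ is $1$-strongly log-concave, then $\alpha_t=1/(1+t)$ is valid for all $t>0$. The same argument gives $R(s)\ge(D+1)/(1+s)$ for all $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:approx}]
Let $g$ be $f$ minus its orthogonal projection onto $\cP_D$, and let $K=\E\|\nabla f(X)\|^2$. Norms and inner products in this proof are in $L^2$.

Given $X_t$, the law of $X$ is $\frac1t$-strongly log-concave. So (F2) gives $\|f(X)-f_t\|^2\le tK$.

By the Markov property, $f\mapsto f_t$ is the orthogonal projection onto functions of $(X_s)_{s\ge t}$, and these spaces decrease with $t$. Let $t_j=2j/(D+1)$. Since $g_t\to0$ as $t\to\infty$, Lemma~\ref{l:decay} gives
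\begin{align*}
\|g\|^2=\langle f,g\rangle
&=\sum_{j\ge0}\langle f_{t_j}-f_{t_{j+1}},\,g_{t_j}-g_{t_{j+1}}\rangle
\le\sum_{j\ge0}\|f(X)-f_{t_{j+1}}\|\,\|g_{t_j}\|\\
&\le\|g\|\sqrt{\frac{2K}{D+1}}\ \sum_{j\ge0}\sqrt{j+1}\,\Big(1+\frac j{D+1}\Big)^{-(D+1)/2}.
\end{align*}
For $D\ge3$, the last sum is at most $\sum_j\sqrt{j+1}\,(1+j/4)^{-2}$, a finite universal constant.
\end{proof}

\subsection{Regularity}

\begin{lem}\label{l:reg}
Let $(Y,Z)\in\R^q\times\R$ be confined and $\ka$-smooth. Then $f(y)=\E[Z\mid Y=y]$ is locally Lipschitz, and $\|\nabla f(y)\|^2\le\ka\Var(Z\mid Y=y)$ almost everywhere. Consequently, for $D\ge3$,
\[
\min_{p\in\cP_D}\E(Z-p(Y))^2\le\Big(1+\frac{c_2\ka}{D}\Big)\mmse(Z\mid Y).
\]
\end{lem}
\begin{proof}
Let $\pi(y,z)$ be the joint density, $\pi(y)$ the marginal, and $\pi_y$ the conditional density of $Z$. The joint density is positive and continuous, and it decays exponentially. So $f$ and $\sigma^2(y)=\Var(Z\mid Y=y)$ are continuous.

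Let $\bar y$ be the midpoint of $y$ and $y'$. By \eqref{e:mid} and log-concavity of the marginal,
\[
\sqrt{\pi(y,z)\pi(y',z)}\ge e^{-\ka\|y-y'\|^2/8}\,\pi(\bar y,z),\qquad\sqrt{\pi(y)\pi(y')}\le\pi(\bar y).
\]
Dividing and integrating over $z$ gives $\int\sqrt{\pi_y\pi_{y'}}\ge e^{-\ka\|y-y'\|^2/8}$. Hence
\[
\int\big(\sqrt{\pi_y}-\sqrt{\pi_{y'}}\big)^2\le\frac\ka4\|y-y'\|^2 .
\]
Write $f(y')-f(y)=\int(z-f(y))(\sqrt{\pi_{y'}}+\sqrt{\pi_y})(\sqrt{\pi_{y'}}-\sqrt{\pi_y})\,dz$. By Cauchy--Schwarz,
\[
|f(y')-f(y)|\le\frac{\sqrt\ka}{2}\|y-y'\|\Big(\sigma(y)+\sqrt{\sigma^2(y')+(f(y')-f(y))^2}\Big).
\]
So $f$ is locally Lipschitz, and letting $y'\to y$ gives the gradient bound.

Finally, $\E(Z-p(Y))^2=\mmse(Z\mid Y)+\E(f(Y)-p(Y))^2$. The vector $Y$ is confined, so Theorem~\ref{t:approx} applies to the last term.
\end{proof}

\subsection{Truncation}

Extend the i.i.d.\ sequence $w(t)$ to all integer times. Let $\bar v(t)=\sum_{j=0}^db_w(j)w(t-j)$ be the stationary version of \eqref{e:v}. For a given $\ell\ge1$, write $v(1:\ell)=Lw$ and $\bar v(1:\ell)=\bar Lw$, and put $\Sigma=LL^\top$ and $\bar\Sigma=\bar L\bar L^\top$.

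\begin{lem}[Whitening]\label{l:white}
We have $\Gamma^{-2}\ell^{-2d}I\preceq\Sigma\preceq\bar\Sigma\preceq\Gamma^{O(d)}I$. The vectors $\Sigma^{-1/2}v(1:\ell)$ and $\bar\Sigma^{-1/2}\bar v(1:\ell)$ are centered, confined and $\ka$-smooth.
\end{lem}
\begin{proof}
The matrix $\bar L$ is $L$ with extra columns, and $\|\bar L\|\le\|b_w\|_1$. This gives the last two inequalities.

Split $L=(L_\xi,L_\eta)$ according to the two parts of $w$. Then $L_\eta=\prod_{j=1}^d(I-\lambda_j\mathsf Z)\otimes S_\eta$, where $\lambda_j$ are the eigenvalues of $A$ and $\mathsf Z$ is the nilpotent $\ell\times\ell$ shift. Since $|\lambda_j|\le1$, each factor $I-\lambda_j\mathsf Z$ has an inverse of norm at most $\ell$. This gives the first inequality.

The matrix $\Sigma^{-1/2}L$ has orthonormal rows. So Lemma~\ref{l:closure}(i) gives confinement, and it gives smoothness under Assumption~\ref{a:noise}(a).

Under Assumption~\ref{a:noise}(b), we have $L_\xi=L_\eta M$, where $M$ is convolution with $j\mapsto S_\eta^{-1}CA^jS_\xi$. The operator norm of $M$ is at most the maximum of its transfer function on the unit circle. With $\Sigma_\eta=L_\eta L_\eta^\top$, it follows that $\Sigma\preceq(\ka/\ka_0)\Sigma_\eta$. The vector $\Sigma_\eta^{-1/2}L_\eta\eta$ is $\ka_0$-smooth. Apply Lemma~\ref{l:closure}(ii) to it, with $J=\Sigma^{-1/2}\Sigma_\eta^{1/2}$ and $W'=\Sigma^{-1/2}L_\xi\xi$.

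The proof for $\bar v$ is the same, with $M$ acting on two-sided sequences.
\end{proof}

Taking $\ell=1$ and using Lemma~\ref{l:closure}(iii), we obtain the bound promised earlier:
\begin{equation}\label{e:floor}
\OPT_t\ge\OPT_1\ge\frac1{2\ka\Gamma^2}.
\end{equation}

Let $\zeta=\bar v(1:\ell)-v(1:\ell)$ be the contribution of the noise at times $t\le0$. It is independent of $v(1:\ell)$.

\begin{lem}[Information from the remote past]\label{l:info}
For $\ell\ge d$, the mutual information satisfies $\mathsf I(\bar v(1:\ell);\zeta)=O\big(d^2n\ln(\ka\Gamma\ell)\big)$.
\end{lem}
\begin{proof}
Only the first $dn$ coordinates of $\zeta$ can be nonzero. After a rotation, we may write $\Sigma^{-1/2}v(1:\ell)=(W_1,W_2)$ and $\Sigma^{-1/2}\zeta=(\delta,0)$, with $W_1,\delta\in\R^{dn}$. By Lemma~\ref{l:white}, $\|\Cov\delta\|\le(\Gamma\ell)^{O(d)}$. Writing $\mathsf H$ for differential entropy,
\[
\mathsf I(\bar v(1:\ell);\zeta)=\mathsf H(W_1+\delta\mid W_2)-\mathsf H(W_1\mid W_2)
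\le\frac{dn}2\ln\big(2\pi e(1+\|\Cov\delta\|)\big)+\frac{dn}2\ln\frac\ka{2\pi}.
\]
We bounded the first entropy by that of a Gaussian with the covariance of $W_1+\delta$, and the second by Lemma~\ref{l:closure}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:struct}]
Let $\ell=r-d$. By Lemma~\ref{l:info} and the chain rule, there is $k\le\ell$ with
\[
\mathsf I\big(\bar v(k);\zeta\mid\bar v(1:k-1)\big)\le\iota,\qquad
\iota=O\Big(\frac{d^2n\ln(\ka\Gamma r)}{r}\Big)=O\Big(\frac{\ln c_1}{c_1}\Big)\frac{\ep^2}{\ka^2}.
\]

Fix an output coordinate $i$. The vector $(\bar v(1:k-1),\bar v_i(k))$ corresponds to a principal submatrix of $\bar\Sigma$. Multiply it by the inverse of the lower triangular Cholesky factor of that submatrix, and call the result $(Y,Z)$. By Lemmas~\ref{l:white} and~\ref{l:closure}(i), $(Y,Z)$ is centered, confined and $\ka$-smooth. By triangularity, $Y$ is an invertible linear function of $\bar v(1:k-1)$, and
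\[
\bar v_i(k)=\langle\beta,Y\rangle+sZ
\]
for some vector $\beta$ and some $s>0$.

\emph{Dropping the remote past.}
Knowing $\zeta$ reduces the prediction of $\bar v$ to that of $v$. Hence $e_{k,i}=s^2\mmse(Z\mid Y,\zeta)$. The map $\Pi U=\E[U\mid Y,\zeta]-\E[U\mid Y]$ is an orthogonal projection, and
\[
\mmse(Z\mid Y)-\mmse(Z\mid Y,\zeta)=\E(\Pi Z)^2 .
\]
Split $Z$ at level $\tau$. By Pinsker's inequality, $\E\big(\Pi(Z\mathbf 1_{|Z|\le\tau})\big)^2\le2\tau^2\iota$. The remaining part has second moment at most $\E Z^4/\tau^2=O(\tau^{-2})$. Choosing $\tau=\iota^{-1/4}$ gives $\E(\Pi Z)^2=O(\sqrt\iota)$. Since $\mmse(Z\mid Y)\ge1/(2\ka)$ by Lemma~\ref{l:closure}(iii),
\begin{equation}\label{e:window}
e_{k,i}\ge\big(1-O(\ka\sqrt\iota)\big)\,s^2\mmse(Z\mid Y).
\end{equation}

\emph{The filter.}
Let $P(Y)$ be the orthogonal projection of $Z$ onto the polynomials in $Y$ of degree at most $D$. For $c_1$ large enough, Lemma~\ref{l:reg} and \eqref{e:window} give
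\[
\E\big(\bar v_i(k)-\langle\beta,Y\rangle-sP(Y)\big)^2\le(1+\ep/4)\,e_{k,i}.
\]
For $t>r$, the vector $v(t-k+1:t)$ has the law of $\bar v(1:k)$. So the same polynomial predicts $v_i(t)$ from $v(t-k+1:t-1)$, with error at most $(1+\ep/4)e_{k,i}\le(1+\ep/4)e_{t,i}$.

By \eqref{e:v}, both $v(t-k+1:t-1)$ and $y(t)-v(t)$ are fixed linear functions of $u(t)$. Substituting them defines $p_i$. Its residual is a function of $v$ alone, and summing over $i$ gives the error bound by \eqref{e:opt}.

\emph{The coefficients.}
A crude estimate suffices. Let $Y$ have dimension $q\le N$, density $\pi$, and mode $y_0$. Since $\Cov Y\preceq I$, we have $\pi(y_0)\ge e^{-\mathsf H(Y)}\ge(2\pi e)^{-q/2}$. By \eqref{e:mid}, $\pi(y_0+\delta)\ge\pi(y_0)e^{-\ka\|\delta\|^2}$. So the law of $Y$ dominates $(2e\ka)^{-q/2}$ times the Gaussian with mean $y_0$ and covariance $I/(2\ka)$.

Now $\E\|Y\|^2\le q$ and $\E P(Y)^2\le1$. Hence $\|y_0\|$, and the coefficients of $P$ in the orthonormal Hermite basis of this Gaussian, are at most $e^{O(N^2)}$. By Lemma~\ref{l:white} and \eqref{e:v}, the quantities $s$ and $\|\beta\|$ and the norms of the linear substitutions above are at most $(\Gamma r)^{O(d)}\le e^{O(N^2)}$. Expanding into monomials of degree at most $D\le N$ gives coefficients at most $e^{O(N^3)}$.
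\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Theorem~\ref{t:main}]
There are at most $(N+1)^D$ features, which gives the running time. Let $\omega_t=\phi_t^\top Q_t^{-1}\phi_t$. We use the standard identity for online ridge regression (see \cite{AW01}),
\begin{equation}\label{e:ridge}
\sum_{r<t\le T}\frac{\|y(t)-\Theta_t\phi_t\|^2}{1+\omega_t}
=\min_\Theta\Big(\lambda\|\Theta\|_F^2+\sum_{r<t\le T}\|y(t)-\Theta\phi_t\|^2\Big).
\end{equation}
To verify it, note that the objective before round $t$ equals its minimum plus $\|(\Theta-\Theta_t)Q_t^{1/2}\|_F^2$. Adding the loss of round $t$ and minimizing raises the minimum by exactly the $t$-th term on the left.

Take $\Theta$ to be the coefficient matrix of the polynomial in Theorem~\ref{t:struct}. For $c_1$ large, \eqref{e:floor} gives $\lambda\|\Theta\|_F^2\le e^{-N^4+O(N^3)}\le\frac\ep4\OPT_1$. Outside $\cS$ we have $\omega_t\le\ep/4$. Taking expectations in \eqref{e:ridge},
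\[
\E\sum_{t\le T,\ t\notin\cS}\|y(t)-\hat y(t)\|^2\le\Big(1+\frac\ep4\Big)\Big(1+\frac\ep2\Big)\sum_{t=1}^T\OPT_t\le(1+\ep)\sum_{t=1}^T\OPT_t .
\]

To bound $|\cS|$, use $\prod_t(1+\omega_t)=\det(Q_{T+1}/\lambda)$ and $\|\phi_t\|^2\le(1+\|u(t)\|^2)^D$. These give
\[
(|\cS|-r)\ln\Big(1+\frac\ep4\Big)\le(N+1)^D\Big(\ln\frac{2T}\lambda+D\ln\Big(e+\sum_{r<t\le T}\|u(t)\|^2\Big)\Big).
\]
In Schur form, $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $2\Gamma$. So $\|A^t\|\le\sum_{j<d}\binom tj(2\Gamma)^j$, and $\E\sum_t\|u(t)\|^2\le N(\Gamma T)^{O(d)}$. The function $s\mapsto\ln^2(e+s)$ is concave on $[0,\infty)$. Jensen's inequality now gives $(\E|\cS|^2)^{1/2}\le N^{O(D)}\ln T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Let $M=\max_{t\le T}\|(\alpha*y)(t)\|_\infty$. Each coordinate of $(\alpha*y)(t)$ is the sum of a term bounded by $\Lambda\Gamma$ and a subgaussian term with variance proxy $\Lambda^2$. Hence $(\E M^4)^{1/2}=O(\Lambda^2\Gamma^2\ln(nT))$.

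In a round $t\in\cS$, consider the filters $\hat\alpha$ on $\{0,\dots,d\}$ with $\hat\alpha(0)=1$ and $\|\hat\alpha\|_1\le\Lambda$. Choose one that minimizes $\max_{s<t}\|(\hat\alpha*y)(s)\|_\infty$. This is a linear program, and its value is at most $M$. Predict $\hat y(t)=-\sum_{j\ge1}\hat\alpha(j)y(t-j)$. The error is
\[
(\hat\alpha*y)(t)=(\hat\alpha*\alpha*y)(t)-\sum_{j\ge1}\alpha(j)\,(\hat\alpha*y)(t-j),
\]
whose coordinates are at most $2\Lambda M$ in absolute value. So these rounds cost at most $4n\Lambda^2\,\E[|\cS|M^2]$ in total. Bound this by Cauchy--Schwarz, add the bound of Theorem~\ref{t:main}, and subtract $\sum_t\OPT_t$.
\end{proof}

\section{Lower bounds}\label{s:lower}

\subsection{Embedding a function in the noise}

Let $K$ be at least a large universal constant, and let $D\ge1$. Let $f:\R^\nu\to[-1,1]$ be a smooth function such that $f(G)$ has a symmetric law and
\[
\|\nabla f\|\le\sqrt D,\qquad\|\nabla^2f\|_{\mathrm{op}}\le2D .
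\]
We build a system whose optimal filter has to compute $f$. Summing $f$ over many blocks makes the Hessian small enough to preserve log-concavity.

Let $J=\lceil64KD\rceil$, and for $x=(x_1,\dots,x_J)\in(\R^\nu)^J$ put
\[
s(x)=\frac1{2\sqrt{DJ}}\sum_{j=1}^Jf(x_j).
\]
Let $\varphi(z)=\ln\cosh(\sqrt Kz)$. For $s\in\R$, define a probability density
\[
q_s(z)=\exp\big(-z^2/2-\varphi(z-s)-\Psi(s)\big),
\]
where $\Psi$ normalizes, and let $\psi(s)$ be its mean. Draw $X\in\R^{J\nu}$ standard Gaussian, and then draw $Z$ from $q_{s(X)}$.

Let $(X(t),Z(t))$, $t\ge1$, be independent copies of $(X,Z)$, and let $Z(0)=0$. With $\beta=1/(J\nu)$ and independent standard Gaussians $G(t),G'(t)$, the system is
\begin{equation}\label{e:hard}
h(t)=\big(X(t),Z(t),Z(t-1)\big),\qquad
y(t)=\Big(\beta\big(X(t)+\beta G(t)\big),\ Z(t-1)+K^{-1/2}G'(t)\Big).
\end{equation}
Define
\[
\noise=\E\Var(Z\mid X)+1/K,\qquad\gain=\E\psi(s(X))^2 .
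\]
For $t\ge2$, the last coordinate of $y(t)$ has second moment $\noise+\gain$.

\begin{lem}\label{l:embed}
The system \eqref{e:hard} is simple of size $J\nu+2$ and satisfies Assumption~\ref{a:noise}(a) with $\ka=4K$. Moreover,
\[
\OPT_t\le\noise+\frac1{KD}=O\Big(\frac1K\Big),\qquad\gain\ge\frac{\E f(G)^2}{32D},
\]
and $\psi$ is odd, $1$-Lipschitz, and bounded by $\sqrt K$.
\end{lem}
\begin{proof}
Differentiate $\Psi$, once in the given form and once after substituting $z\mapsto z+s$. This gives
\[
\Psi'(s)=\int\varphi'(z-s)q_s(z)\,dz=-\psi(s),\qquad\psi'(s)=1-\Var(q_s).
\]
We have $|\varphi'|\le\sqrt K$, and $\Var(q_s)\le1$ by (F2). The claims about $\psi$ follow, with oddness by symmetry. Since $s(X)$ has a symmetric law, $\E Z=0$.

The negative log-density of $(X,Z)$ has Hessian
\[
I+\varphi''\,(-\nabla s,1)(-\nabla s,1)^\top+\Psi''\,\nabla s\nabla s^\top+(\Psi'-\varphi')\nabla^2s,
\]
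where the last two terms act on the $x$ coordinates. Here $0\le\varphi''\le K$, $|\Psi''|\le1$, $\|\nabla s\|^2\le\frac14$, and $\|\nabla^2s\|_{\mathrm{op}}\le\sqrt{D/J}\le1/(8\sqrt K)$. So the Hessian lies between $\frac12I$ and $2KI$. Thus $\xi=(X,Z)/\sqrt2$ is $1$-strongly log-concave and $4K$-smooth. The conditions for a simple system are immediate from \eqref{e:hard}.

Suppose $|s|\le\sqrt K/2$. Under $q_s$, the variable $\sqrt K(z-s)$ has density proportional to $e^{-us/\sqrt K-u^2/2K}/\cosh u$. This function is at most $2e^{-|u|/2}$, and it is bounded below on $[-1,1]$. Hence $\Var(q_s)=O(1/K)$, and $|\psi(s)|\ge|s|/2$ when $K$ is large.

Write $S=s(X)$. Then $\E S^2=\E f(G)^2/(4D)\le\frac14$, and $\E S^4\le\E S^2$. By Chebyshev's inequality, $|S|>\sqrt K/2$ with probability at most $1/K$. So $\noise=O(1/K)$. Also
\[
\gain\ge\tfrac14\big(\E S^2-4\E S^4/K\big)\ge\tfrac18\E S^2 .
\]

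Finally, predict the first block of $y(t)$ by $0$. Predict the last coordinate by $\psi(s(X(t-1)+\beta G(t-1)))$, or by $0$ when $t=1$. Since $\psi\circ s$ is $\frac12$-Lipschitz, the error is at most $\noise+3\beta^2J\nu\le\noise+1/(KD)$.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 1]
Let $K=\ka/4$. Let $D$ be the largest odd integer at most $c_4K/\ep$, where $c_4\le1$ is a small constant fixed below. For $\ep_*$ small enough, $D\ge K$. Take $\nu=\lfloor(d-2)/J\rfloor$. Since $d\ge(\ka/\ep)^8$, we have $\nu\ge D^2$ and $M:=\binom\nu D\ge d^{D/2}$.

We use a bounded and smoothed random polynomial; compare the entropy bounds in \cite{BK25}. For standard Gaussian $\theta\in\R^M$ and $\varrho^2=D/(D+1)$, put
\[
F_\theta(x)=M^{-1/2}\sum_{|U|=D}\theta_U\prod_{i\in U}x_i,\qquad
f_\theta(x)=\E_G\sin F_\theta\big(\varrho x+\sqrt{1-\varrho^2}\,G\big).
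\]
The function $f_\theta$ is odd in $x$ and in $\theta$. Since $\varrho/\sqrt{1-\varrho^2}=\sqrt D$, Gaussian integration by parts gives the required bounds on its derivatives. Below, norms and inner products of functions are in $L^2$ of the standard Gaussian measure.

\emph{The gain is large.}
For fixed $x$, $F_\theta(x)$ is Gaussian with variance $\sigma^2(x)=M^{-1}\sum_U\prod_{i\in U}x_i^2$. We have $\E\sigma^2(G)=1$. For independent uniform $D$-subsets $U,U'$,
\[
\E\sigma^4(G)=\E\,3^{|U\cap U'|}\le(1+2D/\nu)^D\le e^2 .
\]
The smoothing operator is self-adjoint and multiplies $F_\theta$ by $\varrho^D\ge e^{-1/2}$. Using Jensen's inequality for the probability measure weighted by $\sigma^2$,
\[
\E_\theta\langle f_\theta,F_\theta\rangle=\varrho^D\,\E\big[\sigma^2(G)e^{-\sigma^2(G)/2}\big]\ge e^{-1/2}e^{-e^2/2}.
\]
Since $\E_\theta\|F_\theta\|^2=1$, it follows that $\E_\theta\|f_\theta\|^2\ge c_0:=e^{-1-e^2}$. So $\E_\theta\,\gain\ge c_0/(32D)$.

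\emph{The gain cannot be learned.}
Let $H_\theta=\psi\circ s_\theta$, where $s_\theta$ is built from $f_\theta$. By oddness, $\E_\theta H_\theta=0$. Since each $f_\theta$ has mean zero,
\[
\|H_\theta-H_{\theta'}\|\le\frac{\|f_\theta-f_{\theta'}\|}{2\sqrt D}\le\frac{\|\theta-\theta'\|}{2\sqrt{DM}} .
\]
To predict $y(t+1)$ for $t\ge1$, give the learner $\mathcal D=(X(j),Z(j))_{j<t}$, the vector $X(t)$, and all past observation noise. Its best prediction of the last coordinate is $\hat H(X(t))$, where $\hat H=\E[H_\theta\mid\mathcal D]$. The resulting error, averaged over $\theta$, is $\E_\theta[\noise+\gain]-\E\|\hat H\|^2$.

Talagrand's inequality \cite{Tal96} bounds the squared $2$-Wasserstein distance to the standard Gaussian by twice the relative entropy. Applying it to the posterior of $\theta$ gives
\[
\E\|\hat H\|^2\le\frac{\mathsf I(\theta;\mathcal D)}{2DM}.
\]
We have $|\ln(q_s/q_0)|\le2\sqrt K|s|$. So each sample contributes at most $2\sqrt K\,\E|s_\theta(X)|\le\sqrt{K/D}\le1$ to the information, and $\mathsf I(\theta;\mathcal D)\le T$.

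By Lemma~\ref{l:embed}, in each round $t\ge2$ the learner's error exceeds $\OPT_t$, on average over $\theta$, by at least
\[
\frac1D\Big(\frac{c_0}{32}-\frac1K-\frac T{2M}\Big)\ge\frac{c_0}{64D},
\]
provided that $\ka_*$ is large and $T\le d^{D/4}$. The total excess is therefore at least $c_0T/(128D)$. On the other hand, $\ep\sum_t\OPT_t=O(\ep T/K)=O(c_4T/D)$. For $c_4$ small, \eqref{e:goal} fails for some $\theta$. Since $D=\Omega(\ka/\ep)$, this proves the claim.
\end{proof}

\subsection{Computational complexity}

In the continuous learning with errors (CLWE) problem, one receives samples $(X',\vartheta)$ with $X'\in\R^\nu$ standard Gaussian. In the null case, $\vartheta$ is uniform modulo $2\pi$ and independent of $X'$. In the planted case,
\[
\vartheta=\gamma\big(\langle u,X'\rangle+\beta G\big)\bmod2\pi
\]
for a hidden random unit vector $u$. Bruna, Regev, Song and Tang \cite{BRST21} prove the following, stated in our normalization. Suppose that $\gamma\ge\sqrt{8\pi\nu}$, $\gamma\beta<\sqrt{2\pi}$, and $1/\beta\le\mathrm{poly}(\nu)$. Then a polynomial-time distinguisher between the two cases gives a quantum polynomial-time algorithm for $\mathrm{GapSVP}$ within polynomial factors. Using CLWE to make a periodic regression function hard to learn is an idea from \cite{SZB21}.

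\begin{proof}[Proof of Theorem~\ref{t:lower}, part 2]
Take $D=64\nu$, $\ka_*/4\le K\le D$, and $f(x)=\sin(\sqrt D\langle u,x\rangle)$. Then $\E f(G)^2\ge\frac14$, so $\gain\ge1/(128D)$. The law of the outputs is unchanged if we fix $u$ to be the first basis vector in the noise and rotate each block inside $C$. So only $C$ need be unknown.

For a block $X_j$, let $X_j'=(X_j+\beta G_j)/\sqrt{1+\beta^2}$ and $\vartheta_j=\sqrt D\langle u,X_j\rangle\bmod2\pi$. The pair $(X'_j,\vartheta_j)$ is exactly a planted CLWE sample with $\gamma=\sqrt{D/(1+\beta^2)}$, and these parameters satisfy the conditions above. The first block of $y(t)$ is determined by the $X_j'$, and $s(X(t))$ is determined by the $\vartheta_j$. We can therefore simulate \eqref{e:hard} using $J$ samples per round.

Run the learner on the simulated rollout. Let $z_t$ be the last output coordinate, and let $\hat z_t$ be its prediction, clipped to $[-\sqrt K,\sqrt K]$. Clipping cannot increase the expected error, since $|\psi|\le\sqrt K$. Compute
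\[
\Xi=\frac1{T-1}\sum_{t=2}^T\big(z_t^2-(z_t-\hat z_t)^2\big).
\]
In the null case, $z_t$ is centered and independent of the earlier outputs, so $\E\Xi\le0$. In the planted case, \eqref{e:goal} and Lemma~\ref{l:embed} give
\[
\E\Xi\ge\gain-\frac1{KD}-O\Big(\frac\ep K\Big)\ge\frac1{256D},
\]
provided that $\ka_*$ is large and $\ep\le\ep_*K/D$ with $\ep_*$ small. The variance of $\Xi$ is polynomially bounded, so polynomially many repetitions distinguish the two cases.

The choice $K=\ka_*/4$, with $\ep$ of order $1/\nu$, rules out time $\mathrm{poly}(d,1/\ep)$. The choice $K=D$, with $\ep=\ep_*$, rules out time $\mathrm{poly}(d,\ka)$.
\end{proof}

\section{Conclusion and further directions}

For log-concave noise with condition number $\ka$, polynomial autoregression of degree $O(\ka/\ep)$ plays the role that linear autoregression plays for Gaussian noise. The resulting exponent in the sample complexity is optimal up to a constant.

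Our assumptions exclude exponential tails, such as logistic and Laplace noise. For these, Gaussian convolution never becomes strongly log-concave, and the curvature term in Lemma~\ref{l:decay} is lost. Multimodal noise is also not covered. It would be interesting to know whether other features can replace polynomials in these cases.

Our lower bounds use systems with many outputs. For a single output, we do not know whether the dependence on $d$ can be a fixed polynomial, independent of $\ep$.

Finally, the filter of Theorem~\ref{t:struct} has the same error for every input, but the guarantee for the \emph{learned} filter concerns the rollout that it sees. A guarantee under unseen worst-case inputs, like the $\mathcal H_\infty$ bounds of \cite{LZ20}, would be the natural next step toward using nonlinear filters for control.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{|c|l|}
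\hline
Notation & Definition\\
\hline
$d,m,n$ & Hidden, input and output dimensions\\
$\ka$ & Condition number of the noise (Assumption~\ref{a:noise})\\
$\Gamma$ & Bound on the system matrices and inputs\\
$\Lambda$ & Gain bound, used only for predicting in every round\\
$\OPT_t$, $e_{t,i}$ & Bayes risk at time $t$, in total and for coordinate $i$\\
$r,D,N$ & Window length, degree, and $r(m+n)$\\
$u(t)$, $\phi_t$ & Recent inputs and outputs, and their monomials\\
$\cS$ & Rounds in which Algorithm~\ref{alg} abstains\\
$v$, $\bar v$ & The moving average \eqref{e:v} and its stationary version\\
$\cP_D$ & Polynomials of degree at most $D$\\
$\mathsf H$, $\mathsf I$ & Differential entropy and mutual information\\
\hline
\end{tabular}
\end{center}

\section{Linear filters can be far from optimal}\label{a:linear}

Apply Lemma~\ref{l:embed} with $K=\ka/4$, $\nu=2$, $D=1$, and $f(x)=\sin x_1\sin x_2$. The resulting system has $\OPT_t=O(1/\ka)$ and $\gain=\Omega(1)$.

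Since $f$ is even, $Z(t)$ is uncorrelated with $X(t)$. It is independent of everything else that enters $y(1:t)$. So every affine function of $y(1:t)$ predicts the last coordinate of $y(t+1)$ with error at least $\gain$. In particular, the Kalman filter of the true system loses a factor $\Omega(\ka)$ in every round after the first. On the same system, the predictor of Corollary~\ref{c:main} loses a factor of at most $1+\ep$ as $T\to\infty$.

\end{document}
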